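# On Regular Nonlinear Interval Predictor Models: Universal Reliability or a Logarithmic Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimax layer is an Interval Predictor Model (IPM) obtained by minimizing the largest residual of a regression model. Garatti, Campi and Carè showed that, for linearly parameterized models, its reliability is *universal*: it has the same Beta distribution for all independent and identically distributed data having a density. In this paper we determine which nonlinear models share this property. We consider smooth models with a compact connected parameter set, under three regularity conditions: no redundant parameter, no dominated parameter, and almost sure non-degeneracy of stationary points. Both two-sided layers and min-max scenario programs with an additive uncertain term are covered.

There are exactly two possibilities. If all feasible parameter sets are connected, then, with $q$ parameters, the layer through the $k$-th largest residual has a universal Beta reliability for every $k\ge q+1$. Otherwise, for each $k$ and all large sample sizes $N$, even its mean reliability depends on the data distribution. In the latter case, *every* algorithm that stays in the model class and does not exceed the minimax width has worst-case mean misprediction probability at least $(1-o(1))\log N/N$. The same two negative conclusions are proved for identifiably parameterized tanh networks with bounded weights, one hidden layer and at least two inputs.

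**Key words:** Interval prediction, Minimax regression, Non-convex scenario optimization, Statistical learning

## 1 Introduction

An Interval Predictor Model associates an interval of outputs $y$ with each input $x$. Its reliability $\eta$ is the probability that a new output belongs to the interval [2]. When the IPM is identified from data, $\eta$ is random, and the user needs to know its distribution. We work in the following framework.

**Assumption 1** *The observations $z_i=(x_i,y_i)$, $i=1,\dots,N$, are independent. They have a common unknown distribution $\mathbb P$ with a density on $X\times\mathbb R$, where $X\subseteq\mathbb R^p$ is open.* ∗

In [1], a linear combination of $q$ regressors is fitted by the minimax criterion. The thinnest layer around the fit that contains the data is shown to have reliability $\mathrm{Beta}(N-q,q+1)$, whatever $\mathbb P$ and the (non-redundant) regressors are. Thus the model can be designed for accuracy alone, while reliability is fixed by counting parameters.

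Many models in use are nonlinear in their parameters. It is then natural to ask how far this separation between accuracy and reliability extends, and what is lost where it ends.

### 1.1 Contribution of this paper

Call *feasible set* any set of parameters compatible with finitely many bounds on the model output. For smooth models satisfying the regularity conditions of Section 3.1, Theorem 1 shows that the following properties are equivalent:

- the reliability is universal;
- all feasible sets are connected;
- the fitting problem almost surely has a single local minimizer.

If they fail, the worst-case mean misprediction probability rises from $(q+1)/(N+1)$ to at least $(1-o(1))\log N/N$. No change of algorithm avoids this, as long as the layer is centered on a model of the class and is no wider than the minimax layer. In particular, a regular model cannot have an a-priori bound of order $1/N$ without also having the exact Beta law.

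The main work is in the negative direction (Theorem 3). We show that a single non-degenerate mountain pass, for a single data set, generates arbitrarily long chains of observations, each indispensable to the fit. This holds even when the input has much lower dimension than the parameter, so that the available constraints have very limited shapes.

### 1.2 Discussion of related work

Beta laws for convex scenario programs are due to [3]. The exact law of the $k$-th largest cost in convex min-max programs is in [4]. The recent papers [5,6] obtain Beta laws and sharp bounds from combinatorial properties of a decision rule, such as having a boundary of fixed size. Our Theorem 2 uses the counting argument of [1,4,5], and adds the observation that connectedness can replace convexity. The link between connected level sets and local minimizers is classical [14].

For non-convex programs, a-posteriori certificates are given in [7,8], while Vapnik–Chervonenkis (VC) theory gives a-priori bounds of order $\log N/N$ [10]. A-priori certificates are also available when the uncertainty enters only additively [9], a case excluded by our Condition 1. All these results are guarantees; they do not identify the models for which a better guarantee is impossible.

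The closest lower bound is in [11], which builds on [12]. It shows that proper learning suffers a logarithmic loss when the class has arbitrarily large *hollow stars*, that is, minimal unrealizable samples. We borrow the coupon-collector argument of these papers. What is new is that, for regular smooth models, one disconnected feasible set forces such samples to exist. We also use Morse theory for constrained programs [13].

### 1.3 Organization

Section 2 introduces the layers. Section 3 presents the results and examples, and Section 4 concludes. Proofs are in Appendix A.

## 2 Minimax layers for nonlinear models

Let $\Theta\subseteq\mathbb R^q$ be open and let $g:X\times\Theta\to\mathbb R$ be smooth ($C^\infty$). The parameter ranges over a nonempty compact connected set

$$K=\{\theta\in\Theta:\ \kappa_a(\theta)\le0\ \text{ for all }a\},$$

where the $\kappa_a$ are finitely many smooth functions. Gradients and Hessians are taken with respect to $\theta$.

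The residual of $z=(x,y)$ is

$$r(z,\theta)=\max_{\sigma\in\Sigma}\ \sigma\,(g(x,\theta)-y).$$

In the *two-sided* case $\Sigma=\{1,-1\}$, so that $r=|y-g(x,\theta)|$. In the *one-sided* case $\Sigma=\{1\}$, and $r=g(x,\theta)-y$ is the cost in a min-max scenario program with an additive uncertain term. The minimax problem is

$$h^*=\min_{\theta\in K}\ \max_{i=1,\dots,N} r(z_i,\theta), \tag{1}$$

and $\theta^*$ denotes a measurably selected minimizer. A *layer* is a set $L(\theta,h)=\{z:r(z,\theta)\le h\}$, and its reliability is $\mathbb P(L(\theta,h))$.

### 2.1 The $k$-th layer and tight rules

Let $h^*=h_1\ge h_2\ge\dots\ge h_N$ be the residuals at $\theta^*$, counted with multiplicity, and set

$$\eta_k=\mathbb P(L(\theta^*,h_k)).$$

In the linear setting of [1], exactly $q+1$ residuals equal $h^*$ almost surely. The $\ell$-th layer of that paper therefore corresponds to $k=q+\ell$.

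For $\delta\ge 0$, a *$\delta$-tight rule* is any measurable, possibly randomized, algorithm that returns a layer $L(\hat\theta,\hat h)$ with $\hat\theta\in K$ and $\hat h\le h^*+\delta$. It need not solve (1), and its layer need not contain the data. If $\eta$ is the reliability of its layer, its *worst-case risk* is

$$R_N=\sup_{\mathbb P}\mathbf E[1-\eta],$$

where $\mathbb P$ ranges over the distributions allowed by Assumption 1.

### 2.2 Feasible sets and saddles

Let $\mathcal F=\{\sigma g(x,\cdot):x\in X,\ \sigma\in\Sigma\}$. A *constraint* is an inequality $f(\theta)\le b$ with $f\in\mathcal F$ and $b\in\mathbb R$. A *feasible set* consists of the points of $K$ that satisfy a given finite list of constraints. The empty set is regarded as connected.

**Definition 1 (saddle)** *A point $\bar\theta\in K$ is a saddle of order $d$ if there are $\varphi\in\mathcal F$, functions $u_1,\dots,u_d$ and numbers $\mu_1,\dots,\mu_d$ as follows. The $u_i$ consist of all the $\kappa_a$ that vanish at $\bar\theta$, together with zero or more members of $\mathcal F$. At $\bar\theta$:*

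*(S1) the $\nabla u_i$ are linearly independent, and $\nabla\varphi+\sum_i\mu_i\nabla u_i=0$;*

*(S2) every $\mu_i$ is positive, except that in the two-sided case the multipliers of members of $\mathcal F$ are unrestricted;*

*(S3) the restriction of $\nabla^2\varphi+\sum_i\mu_i\nabla^2u_i$ to $\{v:\nabla u_i^Tv=0\text{ for all }i\}$ is nonsingular and has exactly one negative eigenvalue.* ∗

In words, a saddle is a non-degenerate mountain pass of a model output over a feasible set. Necessarily $d\le q-1$.

## 3 The Models with Universal Reliability

### 3.1 Regularity conditions

**Condition 1 (no redundancy at $\theta$)** *For every $v\ne0$, the set $\{x:\nabla g(x,\theta)^Tv=0\}$ has empty interior.* ∗

For linear models, this follows from Condition 2 of [1].

**Condition 2 (no domination at $\theta$)** *For every $\theta'\in K\setminus\{\theta\}$ there is $f\in\mathcal F$ with $f(\theta')>f(\theta)$.* ∗

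In the two-sided case this is identifiability. In the one-sided case it says that no other parameter is at least as good as $\theta$ in every scenario.

**Condition 3 (non-degeneracy)** *For all $n\ge1$ and $\sigma_1,\dots,\sigma_n\in\Sigma$, and for Lebesgue almost all $z_1,\dots,z_n$, the program*

$$\min_{\theta\in K,\ h\in\mathbb R}h\quad\text{subject to}\quad\sigma_i(g(x_i,\theta)-y_i)\le h,\quad i=1,\dots,n, \tag{2}$$

*is non-degenerate. That is, the gradients in $(\theta,h)$ of the active inequalities, including those defining $K$, are independent at every feasible point. Moreover, at every Karush–Kuhn–Tucker (KKT) point the active inequalities have positive multipliers, and the Hessian of the Lagrangian is nonsingular on their common tangent space.* ∗

These are the usual genericity requirements of nonlinear programming [13,15]. We call the model *regular* if Conditions 1 and 2 hold at every $\theta\in K$ and Condition 3 holds.

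### 3.2 The characterization

**Theorem 1** *For a regular model, under Assumption 1, the following are equivalent.*

*(a) Every feasible set is connected.*

*(b) For every $N\ge q+1$ and Lebesgue almost every data set, problem (1) has exactly one local minimizer.*

*(c) For every $\mathbb P$ and all $N\ge k\ge q+1$,*

$$\mathbb P^N\{\eta_k\le \zeta\}=\sum_{i=0}^{k-1}\binom Ni(1-\zeta)^i\zeta^{N-i},\qquad \zeta\in[0,1]. \tag{3}$$

*(d) For some fixed $k$ and infinitely many $N$, the mean $\mathbf E[\eta_k]$ does not depend on $\mathbb P$.*

*(e) Some sequence of $0$-tight rules has $\liminf_{N\to\infty}NR_N/\log N<1$.*

*(f) There is no saddle in $K$.* ∗

Equation (3) is the $\mathrm{Beta}(N-k+1,k)$ law of [1]. Since $\eta_1\ge\eta_{q+1}$, it also gives the usual scenario bound for the layer containing all the data. Statements (d) and (e) look much weaker than (c): the first concerns only a mean, and the second only a rate attained by some algorithm. Yet each implies (3).

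The next two subsections give the two halves of the theorem under weaker hypotheses. Neither uses Condition 3.

### 3.3 Connected feasible sets

**Theorem 2** *Let Assumption 1 hold. Suppose that every feasible set is connected and that, for every sample size at least $q+1$, problem (1) almost surely has a unique solution. Then (3) holds for all $N\ge k\ge q+1$. Here $K$ may be any relatively closed subset of $\Theta$.* ∗

### 3.4 The cost of one saddle

**Theorem 3** *Let Assumption 1 hold. Suppose that $\bar\theta$ is a saddle and that Conditions 1 and 2 hold at all points of $K$ near $\bar\theta$. Then there are an integer $m$ and numbers $\delta_M>0$, $M=2,3,\dots$, with the following properties.*

*(i) If $1\le k\le N-m$, then $\mathbf E[\eta_k]$ depends on $\mathbb P$, however $\theta^*$ is selected.*

*(ii) Let $N\ge1$, $M\ge2$ and $0<\epsilon\le1/(M+m)$. For every $\delta_M$-tight rule there is a $\mathbb P$ such that*

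$$\Pr\{\eta\le1-\epsilon\}\ \ge\ 1-\frac{6}{(M-1)(1-\epsilon)^N}. \tag{4}$$

*(iii) Every sequence of $0$-tight rules has $\liminf NR_N/\log N\ge1$. Every sequence of $\delta(N)$-tight rules with $\delta(N)\to0$ has $NR_N\to\infty$.* ∗

The distribution in (ii) depends on the rule and on $N$, $M$ and $\epsilon$. The last assertion shows that a vanishing safety margin does not restore the rate $1/N$.

The order $\log N/N$ is sharp whenever the layers form a VC class, since $L(\theta^*,h^*)$ then has $R_N=O(\log N/N)$ by [10]. Predictors outside the model class, such as the majority votes of [19], are not subject to the theorem.

### 3.5 Examples

*The basic mechanism.* For intuition, take the one-sided case with $K=[0,1]$, $x$ uniform on $(0,1)$, and $y$ negligible. If $g=(\theta-x)^2$, the layer misses the two end gaps of the sample, whose total mean length is $2/(N+1)$. If $g=-(\theta-x)^2$, the solution moves as far from the sample as possible, and the layer typically misses the largest gap, of length about $\log N/N$. Theorem 3 finds a similar chain of obstacles near any saddle.

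*Connected feasible sets.* Property (a) holds in the following cases:

- $K$ is convex and $g=\psi(x,f(x)^T\theta)$, with $\psi$ monotone in its second argument;
- $K$ is convex and $g$ is a ratio of two functions affine in $\theta$, with positive denominator;
- the problem is one-sided, and $K$ and all the $g(x,\cdot)$ are geodesically convex for some Riemannian metric.

Theorem 2 applies to each of them when the solution is almost surely unique.

*Saddles.* For two-sided layers there is a simple test.

**Proposition 1** *In the two-sided case, let $\bar\theta$ be a point where all $\kappa_a$ are negative and Condition 1 holds. Suppose that, for some $v$, the function $x\mapsto v^T\nabla^2g(x,\bar\theta)v$ does not coincide on*

$$Z=\{x\in X:\nabla g(x,\bar\theta)^Tv=0\}$$

*with any linear combination of the components of $\nabla g(x,\bar\theta)$. Then $\bar\theta$ is a saddle.* ∗

**Corollary 1** *Consider two-sided layers around the network*

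$$g(x,\theta)=\alpha_0+\sum_{i=1}^n\alpha_i\tanh(\omega_i^Tx+\beta_i),\qquad n\ge1,\quad p\ge2.$$

*Let $K$ consist of the parameters in a cube $[-C,C]^q$, $C>0$, whose first input weights satisfy $0\le\omega_1^{(1)}\le\dots\le\omega_n^{(1)}$. Then all conclusions of Theorem 3 hold.* ∗

The ordering only removes duplicate descriptions of the same network. The layers of such networks form a VC class [18]. Hence, even with a single neuron, the best worst-case risk of $0$-tight rules is of order exactly $\log N/N$.

## 4 Conclusions

For regular models, universal reliability holds exactly when the feasible sets are connected, and otherwise a logarithmic factor is lost by every $0$-tight rule. Within this class, the models with an exact a-priori certificate are precisely those whose fitting problem almost surely has a single local minimizer.

Two questions are left open. One concerns models that violate Condition 3 and have disconnected feasible sets but no saddle. The other is the sharp constant in front of $\log N/N$ for a given model.

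## A Proofs

### A.1 Proof of Theorem 2

Fix $j\ge1$ and a sample $T$ of $N+j$ observations, with solution $(\theta^*,h^*)$. Call an observation *active* if its residual equals $h^*$. The following three facts hold almost surely.

*At most $q+1$ observations are active.* Fix $q+2$ inputs and signs. The output vectors $(g(x_i,\theta)-\sigma_ih)_{i\le q+2}$ form a smooth image of a subset of $\mathbb R^{q+1}$, which is a null set in $\mathbb R^{q+2}$.

*Every subsample containing the active observations has solution $\theta^*$.* Consider the feasible set on which all active observations have residual at most $h^*$. Near $\theta^*$ the other residuals are below $h^*$, so uniqueness makes $\theta^*$ an isolated point of this set. Being connected, the set equals $\{\theta^*\}$.

*Inactive residuals are distinct.* If $z_i$ is inactive, then $\theta^*$ is the solution computed without $z_i$. Given $x_i$ and the other observations, a tie at that solution occurs for only finitely many values of $y_i$.

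Since $k\ge q+1$, the set $D$ of the $k$ observations with largest residuals is therefore well defined and contains all active ones. We claim that the $k$-th layer of an $N$-element subsample $S$ contains $T\setminus S$ if and only if $D\subseteq S$.

If $D\subseteq S$, the solution and the $k$-th largest residual are the same for $S$ and $T$, so the layer contains $T\setminus S$. Conversely, if the layer contains $T\setminus S$, the solution for $S$ also solves the problem for $T$ and thus equals $\theta^*$. The $k$ largest residuals in $S$ are then the $k$ largest in $T$, so $D\subseteq S$.

By exchangeability,

$$\mathbf E[\eta_k^j]=\binom{N+j-k}{j}\Big/\binom{N+j}{j}.$$

These are the moments of $\mathrm{Beta}(N-k+1,k)$, and moments determine a distribution on $[0,1]$. □

### A.2 Proof of Theorem 3

**Preliminary results.**

**Lemma 1** *Under the hypotheses of Theorem 3, there is $m\ge1$ such that, for every $M\ge2$, there are constraints $f_i(\theta)\le b_i$, $i=1,\dots,M+m$, with these properties:*

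- *no point of $K$ satisfies all of them;*
- *for each $j\le M$, some point of $K$ satisfies all but the $j$-th.* ∗

*Proof of Lemma 1.*

*Step 1: a saddle of maximal order.* Let $O$ be an open neighborhood of $\bar\theta$ such that Conditions 1 and 2 hold on $O\cap K$. Among the saddles in $O$, choose one of largest order $d$ and rename it $\bar\theta$. Its function $\varphi$ has the form $\sigma g(\bar x,\cdot)$. Put $\varphi_x=\sigma g(x,\cdot)$, and subtract constants so that $u_i(\bar\theta)=0$.

Complete $u=(u_1,\dots,u_d)$ to smooth coordinates $(u,t,w)$ centered at $\bar\theta$, with $t\in\mathbb R$ and $w\in\mathbb R^{q-d-1}$. Let $S=\{u=0\}$. By (S1), $\partial\varphi/\partial u_i=-\mu_i$ at $\bar\theta$, and $\bar\theta$ is a critical point of $\varphi|_S$. The Hessian of $\varphi|_S$ there is the form in (S3). After a linear change of $(t,w)$, it equals $\mathrm{diag}(-1,I)$.

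Define the *base constraints* as follows. Impose $u_i=0$ if $u_i$ comes from $\mathcal F$ and the problem is two-sided, and impose $u_i\le0$ otherwise. Within $K$, this takes at most $2d$ constraints.

Choose a small closed coordinate box $B\subset O$ around $\bar\theta$, on which the $\kappa_a$ not listed among the $u_i$ are negative. Choose also a small open ball $X_0$ around $\bar x$. By continuity, we may assume that every mixture

$$\psi=(1-s)\varphi_{x'}+s\varphi_x,\qquad x,x'\in X_0,\quad s\in[0,1],$$

has the following two properties:

- $\partial\psi/\partial u_i<0$ on $B$ whenever the $i$-th base constraint is an inequality;
- on $S\cap B$, the Hessian of $\psi|_S$ is within $1/2$ of $\mathrm{diag}(-1,I)$ in operator norm.

The second property makes the gradient of $\psi|_S$ injective on $S\cap B$. After shrinking $X_0$, the implicit function theorem gives a unique critical point $\theta_\psi$ of $\psi|_S$ in $B$. It lies in the interior of $B$ and depends smoothly on $(x,x',s)$.

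Call a point of $B\cap K$ *admissible* if it satisfies the base constraints. Every point of $S\cap B$ is admissible. Replacing the coordinate $u$ of an admissible point by $0$ does not increase $\psi$, and $\psi|_S$ is convex in $w$. Hence

$$\psi(\theta)\ge\psi(\theta_\psi)\quad\text{for every admissible }\theta\text{ with }t(\theta)=t(\theta_\psi). \tag{A.1}$$

Write

$$\theta_x=\theta_{\varphi_x},\qquad t_x=t(\theta_x),\qquad c(x)=\varphi_x(\theta_x),\qquad a(x,x')=\varphi_x(\theta_{x'}).$$

*Step 2: maximality gives convexity.* Fix $x,x'$. Let $\psi_s$ be the mixture, $\theta(s)$ its critical point, and $V(s)=\psi_s(\theta(s))$. At $\theta(s)$, let $H$ be the Hessian of $\psi_s|_S$ and let $e$ be the gradient of $(\varphi_x-\varphi_{x'})|_S$. Differentiating the critical point equation gives

$$V'(s)=(\varphi_x-\varphi_{x'})(\theta(s)),\qquad V''(s)=-e^TH^{-1}e.$$

Suppose that $V''(s)<0$ for some $s\in(0,1)$. We show that $\theta(s)$ is then a saddle of order $d+1$, with $\varphi=\varphi_{x'}$ and $u_{d+1}=\varphi_x$.

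The gradient of $\varphi_x|_S$ at $\theta(s)$ is $(1-s)e\ne0$, so $\nabla u_1,\dots,\nabla u_{d+1}$ are independent. Properties (S1) and (S2) hold with

$$\mu_{d+1}=\frac{s}{1-s},\qquad \mu_i=-\frac1{1-s}\frac{\partial\psi_s}{\partial u_i}\quad(i\le d).$$

The form in (S3) is $H/(1-s)$ restricted to $e^\perp$. This subspace is the $H$-orthogonal complement of the vector $H^{-1}e$, on which $H$ takes the positive value $e^TH^{-1}e$. The restriction is therefore nonsingular and retains the single negative eigenvalue of $H$.

This contradicts the maximality of $d$. Hence $V$ is convex, and it lies above its tangent at $0$:

$$V(s)\ge(1-s)\,c(x')+s\,a(x,x'),\qquad s\in[0,1]. \tag{A.2}$$

Taking $s=1$ gives $a(x,x')\le c(x)$.

*Step 3: separated inputs.* Call $x,x'$ *separated* if $a(x,x')<c(x)$ and $a(x',x)<c(x')$. By (A.1), separated inputs have $t_x\ne t_{x'}$.

We claim that separated pairs are dense. Suppose that $a(x,x')=c(x)$ on a product of open balls $U\times U'$. The map $x'\mapsto\theta_{x'}$ is not constant on $U'$. Otherwise $\partial\varphi_{x'}/\partial t$ would vanish at one parameter for all $x'\in U'$, against Condition 1. So this map has a nonzero directional derivative $v$ at some $x'\in U'$. Differentiating $\varphi_x(\theta_{x'})=c(x)$ in that direction gives $\nabla\varphi_x(\theta_{x'})^Tv=0$ for all $x\in U$, again against Condition 1.

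Thus the closed set $\{a(x,x')=c(x)\}$ is nowhere dense. It follows that, for every $n$, the pairwise separated $n$-tuples are open and dense in $X_0^n$.

Now let $x,x'$ be separated, and let $\theta$ be admissible with $t(\theta)$ in the closed interval between $t_x$ and $t_{x'}$. Then

$$\varphi_{x'}(\theta)<c(x')\quad\Longrightarrow\quad\varphi_x(\theta)>a(x,x'). \tag{A.3}$$

To see this, use continuity to choose $s$ with $t(\theta(s))=t(\theta)$. By (A.1) and (A.2),

$$(1-s)\,[\varphi_{x'}(\theta)-c(x')]+s\,[\varphi_x(\theta)-a(x,x')]\ge0.$$

This proves (A.3) if $s<1$. If $s=1$, then (A.1) gives $\varphi_x(\theta)\ge c(x)>a(x,x')$.

Applying (A.3) at $\theta=\theta_{x''}$ shows that, for pairwise separated $x,x',x''$,

$$t_{x''}\text{ lies between }t_x\text{ and }t_{x'}\quad\Longrightarrow\quad a(x,x'')>a(x,x'). \tag{A.4}$$

*Step 4: confining the parameter.* Fix pairwise separated $x_-,x_\circ,x_+$ with $t_{x_-}<t_{x_\circ}<t_{x_+}$. Let $W$ be the set of interior points of $B$ with $t_{x_-}<t<t_{x_+}$.

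By Condition 2, each point of $K\setminus W$ violates some constraint that $\theta_{x_\circ}$ satisfies strictly. By compactness, finitely many such constraints exclude all of $K\setminus W$. Call them the *confining constraints*. They are satisfied by $\theta_x$ for all $x$ near $x_\circ$.

*Step 5: the chain.* Given $M$, take a large finite set of pairwise separated inputs near $x_\circ$. If they are close enough to $x_\circ$, they are also separated from $x_\pm$, and their critical points satisfy the confining constraints.

Color each triple $x,x',x''$ with $t_x<t_{x'}<t_{x''}$ according to whether $a(x',x)\le a(x',x'')$. By Ramsey's theorem, a large enough set contains $M$ inputs all of whose triples have the same color. If necessary, reverse the $t$-axis and exchange $x_-$ with $x_+$. We obtain $x_1,\dots,x_M$, ordered by increasing $t_x$, such that

$$a(x_l,x_i)\le a(x_l,x_j)\qquad\text{for }1\le i<l<j\le M. \tag{A.5}$$

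Put $x_0=x_-$ and $x_{M+1}=x_+$. To the base and confining constraints, add $\varphi_{x_l}\le b_l$ for $l=0,\dots,M+1$, where

$$b_l=\begin{cases}a(x_l,x_{l+1}),&0\le l\le M-1,\\ a(x_l,x_{l-1}),&l=M,\ M+1.\end{cases}$$

Separation gives $b_l<c(x_l)$ for all $l$.

For $1\le j\le M$, the point $\theta_{x_j}$ satisfies every constraint except the one with $l=j$. For $l<j$ and for $l\ge M$, this follows from (A.4). For $j<l\le M-1$, it follows from (A.5).

Suppose that some $\theta\in K$ satisfies all the constraints. It is admissible, and $t_{x_l}\le t(\theta)\le t_{x_{l+1}}$ for some $0\le l\le M$. If $l\le M-1$, this contradicts (A.3) with $(x,x')=(x_l,x_{l+1})$. If $l=M$, it contradicts (A.3) with $(x,x')=(x_{M+1},x_M)$.

Finally, list the constraints with $l=1,\dots,M$ first. The number $m$ of the remaining ones does not depend on $M$. □

**From constraints to observations.** A constraint $\sigma_ig(x_i,\theta)\le b_i$ corresponds to the observation $z_i=(x_i,\sigma_i(b_i-h_0))$. For any finite list of constraints and all sufficiently large $h_0$,

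$$r(z_i,\theta)=h_0+f_i(\theta)-b_i>0\qquad\text{for all }\theta\in K. \tag{A.6}$$

Apply this to the list in Lemma 1. By compactness,

$$4\gamma:=\min_{\theta\in K}\max_i\,(f_i(\theta)-b_i)>0.$$

Choose balls $B_i$ around the $z_i$ such that $|r(z,\theta)-r(z_i,\theta)|<\gamma$ for $z\in B_i$ and $\theta\in K$. Let $\mathbb P_i$ be uniform on $B_i$, and set $\delta_M=\gamma$. Let $\iota(\theta)$ be the first index with $f_i(\theta)-b_i\ge4\gamma$. Then:

(H1) For each $j\le M$, some $\theta\in K$ has $r(z,\theta)\le h_0+\gamma$ throughout $\bigcup_{i\ne j}B_i$.

(H2) Every $\theta\in K$ has $r(z,\theta)>h_0+3\gamma$ throughout $B_{\iota(\theta)}$.

**Main derivations.**

*Proof of (i).* Suppose that $\mathbf E[1-\eta_k]=\rho$ for every $\mathbb P$. We first show that $\rho=k/(N+1)$.

Let $x$ be uniform on a small ball around a point $\tilde x$. Let $y=-Y-U$, where $U$ is independent and uniform on $[0,1]$, and the constant $Y$ exceeds $|g|$ on the ball, uniformly over $K$. Then $r(z,\theta)$ differs from $g(\tilde x,\theta)+Y+U$ by at most some $\tau$, uniformly in $\theta\in K$, where $\tau\to0$ as the ball shrinks. So $\eta_k$ is within $2\tau$ of the $k$-th largest of $N$ uniform variables, whose mean is $1-k/(N+1)$. Hence $\rho=k/(N+1)$.

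Next take $M=N+1-m\ge2$ and $\mathbb P=\sum_{i=1}^{N+1}\pi_i\mathbb P_i$. Condition on the mixture components of the $N$ observations and of a test point. This expresses $\mathbf E[1-\eta_k]$ as a homogeneous polynomial of degree $N+1$ in $\pi$. Being constant on the simplex, it equals $\rho(\sum_i\pi_i)^{N+1}$. The coefficient of $\pi_1\cdots\pi_{N+1}$ is therefore $\rho\,(N+1)!$.

Suppose that each component is used once and that the test point comes from component $j\le M$. By (H1), $h^*\le h_0+\gamma$. By (H2), $\iota(\theta^*)$ cannot be the component of an observation, so it equals $j$ and the test point is mispredicted. There are $M\,N!$ such assignments of components. Thus $\rho\ge M/(N+1)>k/(N+1)$, a contradiction.

*Proof of (ii).* For $j\le M$, let $\mathbb P^{(j)}$ be the mixture giving weight $0$ to $\mathbb P_j$, weight $\epsilon$ to every other $\mathbb P_i$ with $i<M+m$, and the remaining weight to $\mathbb P_{M+m}$. This remaining weight is at least $\epsilon$. Draw $J$ uniformly from $\{1,\dots,M\}$, and then draw the data from $\mathbb P^{(J)}$.

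By (H1), the rule returns $\hat h\le h_0+2\gamma$. By (H2), its layer misses all of $B_{\iota(\hat\theta)}$. Hence $\eta>1-\epsilon$ implies $\iota(\hat\theta)=J$.

Let $Q$ be the number of components in $\{1,\dots,M\}\setminus\{J\}$ that generate no observation. Given the data and their component labels, $J$ is uniform on the $Q+1$ unseen indices in $\{1,\dots,M\}$, since these have equal likelihoods. Therefore

$$\Pr\{\eta>1-\epsilon\}\le\mathbf E\left[\frac1{Q+1}\right].$$

The mean of $Q$ is $\nu=(M-1)(1-\epsilon)^N$. Its variance is at most $\nu$, because $(1-2\epsilon)^N\le(1-\epsilon)^{2N}$. Chebyshev's inequality gives

$$\mathbf E\left[\frac1{Q+1}\right]\le\Pr\{Q\le\nu/2\}+\frac2\nu\le\frac6\nu.$$

So (4) holds for at least one of the $\mathbb P^{(j)}$.

*Proof of (iii).* Fix $\lambda\in(0,1)$, and take $M=\lfloor N/\log N\rfloor$ and $\epsilon=\lambda\log N/N$. Then $\epsilon(M+m)\to\lambda<1$ and $(M-1)(1-\epsilon)^N\sim N^{1-\lambda}/\log N\to\infty$. By (ii), $\liminf NR_N/\log N\ge\lambda$. Let $\lambda\uparrow1$.

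For the second claim, fix $\Lambda>0$, choose $M$ with $(M-1)e^{-\Lambda}>12$, and take $\epsilon=\Lambda/N$. For large $N$, part (ii) applies and the right side of (4) is at least $1/2$. Thus $NR_N\ge\Lambda/2$ for all large $N$. □

### A.3 Proof of Theorem 1

*(a) implies (b) and (c).* Let $N\ge q+1$, and let $\theta$ be a local minimizer of (1), with value $h$. In the two-sided case $h>0$ for almost all data, since the output vectors that can be interpolated form a null set.

Choose signs $\sigma_i$ that attain the residuals at $\theta$. Then $(\theta,h)$ is a local minimizer of (2), and Condition 3 makes it strict. So $\theta$ is isolated in the feasible set $\{\theta'\in K:\max_ir(z_i,\theta')\le h\}$. By (a), this set is $\{\theta\}$, and $\theta$ is the unique global minimizer. A minimizer exists by compactness, so (b) holds. Theorem 2 then gives (c).

*(c) implies (d) and (e).* Take $k=q+1$. This layer is $0$-tight and has $\mathbf E[1-\eta_k]=(q+1)/(N+1)$.

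*Each of (d) and (e) implies (f).* This is Theorem 3, parts (i) and (iii).

*If (a) fails, then (b) and (f) fail.* Let a feasible set be the union of disjoint nonempty compact sets $E_1,E_2$. By repeating constraints, we may assume that there are at least $q+1$ of them. Represent them by observations as in (A.6), and put $\Psi(\theta)=\max_ir(z_i,\theta)$.

Choose disjoint relatively open neighborhoods $O_1,O_2\subset K$ of $E_1,E_2$. For some $\gamma>0$ and all data in a neighborhood of these observations,

$$\Psi<h_0+\gamma\ \text{ on }E_1\cup E_2,\qquad\Psi>h_0+2\gamma\ \text{ on }K\setminus(O_1\cup O_2).$$

Each $O_i$ then contains a local minimizer, so (b) fails.

Shrink the neighborhood so that the signs attaining the residuals stay fixed, and choose data in it for which (2) is non-degenerate. We use the following result [13, Chapter 3].

> Consider a smooth program with compact sublevel sets that is non-degenerate in the sense of Condition 3. As the level increases, the homotopy type of the sublevel set changes only at KKT values. At such a value, one cell is attached for each KKT point. Its dimension is the number of negative eigenvalues of the Hessian of the Lagrangian on the tangent space.

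The sublevel set of (2) at level $h$ deformation retracts onto a copy of $\{\theta\in K:\Psi(\theta)\le h\}$. This set is disconnected for $h_0+\gamma<h<h_0+2\gamma$, and it equals the connected set $K$ for large $h$. Only a one-dimensional cell can reduce the number of components. So some KKT point has exactly one negative eigenvalue.

At this point, the multipliers of the active data constraints sum to one, so at least one of them is active. Let $\varphi\in\mathcal F$ be its function, and let the $u_i$ be the functions of the other active inequalities, including the $\kappa_a$.

Independence in $(\theta,h)$ leaves only one linear relation among the gradients in $\theta$, up to scale. It is the KKT relation, and all its coefficients are positive. Dividing by the multiplier of $\varphi$ gives (S1) and (S2). The same relation forces tangent vectors to have zero $h$-component, so (S3) holds as well. Thus (f) fails. □

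### A.4 Proofs of Proposition 1 and Corollary 1

*Proposition 1.* Write $\xi(x)=\nabla g(x,\bar\theta)$ and $H(x)=\nabla^2g(x,\bar\theta)$. Choose $x_1,\dots,x_d\in Z$ whose gradients form a basis of the span of $\xi(Z)$. Choose $\chi\in\mathbb R^q$ with $\xi(x_i)^T\chi=v^TH(x_i)v$ for all $i$. By hypothesis, this equality fails at some $\bar x\in Z$.

Write $\xi(\bar x)=-\sum_i\mu_i\xi(x_i)$ and set $G=H(\bar x)+\sum_i\mu_iH(x_i)$. Then

$$v^TGv=v^TH(\bar x)v-\xi(\bar x)^T\chi\ne0.$$

So $G$ is a nonzero quadratic form on the common kernel $T$ of the $\xi(x_i)^T$.

If $\dim T\ge2$, this form vanishes identically on at most two hyperplanes of $T$. Pick a nonzero vector in each of them, or any nonzero vector of $T$ if there are none. By Condition 1, some $\xi(x)$ is orthogonal to none of these vectors. Append this $x$ to the list with multiplier zero. The dimension of $T$ drops by one, and $G$ remains nonzero on it.

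Repeat until $\dim T=1$, and choose $\sigma$ so that $\sigma G$ is negative on $T$. Definition 1 holds with $\varphi=\sigma g(\bar x,\cdot)$, $u_i=g(x_i,\cdot)$ and multipliers $\sigma\mu_i$. □

*Corollary 1.* Choose $\bar\theta$ in the interior of $K$ with $\alpha_1,\dots,\alpha_n\ne0$. This network and all nearby ones are irreducible: their $\alpha_i$ and $\omega_i$, $i\ge1$, are nonzero, and no two affine arguments agree up to sign.

An irreducible network is determined by its input-output map up to permutations and sign changes of the neurons [16]. Moreover, its derivatives with respect to the parameters are linearly independent functions of $x$ [17]. Since $g$ is analytic in $x$, and the ordering in $K$ excludes the symmetries, Conditions 1 and 2 hold near $\bar\theta$.

Choose $e\in\mathbb R^p$ with $\omega_1^Te=1$ and $\omega_i^Te\ne0$ for all $i$. Since $p\ge2$, there is $e'\ne0$ with $\omega_1^Te'=0$. Fix $\bar x\in X$ and put $\bar s=\omega_1^T\bar x+\beta_1$. Let $\ell$ be an affine function with slope $0$ along $e$, slope $1$ along $e'$, and $\ell(\bar x)=\cosh^2(\bar s)/\alpha_1$.

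Let $v$ be the parameter direction that adds $\ell(x)$ to the argument of the first neuron and subtracts $1$ from $\alpha_0$. Consider the curve

$$x(s)=\bar x+(s-\bar s)\,e+\frac{\cosh^2s-\cosh^2\bar s}{\alpha_1}\,e'.$$

Along it, the argument of the first neuron is $s$, and $\ell=\cosh^2(s)/\alpha_1$. Hence

$$\nabla g^Tv=-1+\frac{\alpha_1\ell}{\cosh^2s}=0,\qquad v^T\nabla^2g\,v=\alpha_1\ell^2\tanh''(s)=-\frac{\sinh 2s}{\alpha_1}.$$

As $s\to\infty$, we have $|x(s)|=O(\exp(2s))$, and the argument of every neuron tends to infinity in absolute value. So every component of $\nabla g(x(s),\bar\theta)$ is $o(\exp(2s))$, and no linear combination of them equals $\sinh2s$ for all $s$. By analyticity, none does so on an interval around $\bar s$, where $x(s)\in Z$. Proposition 1 shows that $\bar\theta$ is a saddle, and Theorem 3 applies. □
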